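# Exact Conditions and Noise-Level Error Bounds for Cooperative Online Learning with Partial Measurements via Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies sensor networks that estimate the state of a Lur'e system while learning its nonlinearity from partial measurements with noise bound $\bar v$. The joint error bound of Yang et al. for this problem stays positive as $\bar v\to0$ and requires an algebraic condition at every sensor. We show that the attainable error is governed by the invariant zeros of the stacked sensors. Training data can be collected if and only if no zero lies on the unit circle. If all zeros lie inside it, a Gaussian process (GP) estimator with a smooth kernel attains the optimal order $\Theta(\bar v)$ with finitely many stored samples. For the squared exponential kernel and bounded trajectories, zeros outside the circle are also admissible, and the error vanishes at a Hölder rate. Lower bounds show that these conditions cannot be relaxed.

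## I. Introduction

Networks of sensors and robots often monitor a process whose dynamics are only partly known. When each sensor sees only part of the state, estimation and learning depend on each other: the observer needs a model, and the model must be trained on reconstructed states.

Yang et al. [1] address this problem with COIN-GP, which combines local observers, online GP regression and a consensus law. Their main result, [1, Thm. 2], is an ultimate bound on the state and prediction errors. It assumes that every sensor is observable and meets a sufficient condition for data collection, and that the gains meet a global spectral condition. Its bound does not vanish with the noise (Remark 2). An exact collectability condition, and collectability achieved jointly by several sensors, are posed there as open problems. We solve both problems and, with different estimators, obtain bounds that vanish with the noise.

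### A. Related Work

Joint estimation for a single system has been treated with kernel ridge regression on an integrator chain [2], high-gain observers [3] and interval observers [4]. As in [1], the bound in [2] contains a supremum of the model uncertainty.

Alternatively, the nonlinearity can be regarded as an arbitrary unknown input. Real-time estimation then requires stable invariant zeros [5]; see [6] for a recent distributed theory. Unstable zeros permit delayed reconstruction [7], and zeros on the unit circle obstruct even that [8]. Our data filter uses this classical inversion idea. However, inversion gives neither the current value of the nonlinearity nor, with unstable zeros, the current state.

Several other ideas are borrowed. Our storage rule is a dead-zone rule as in [10], related to event-triggered GP learning [9], and its analysis uses the identity in [11] and an information gain estimate as in [12]. Our second observer combines the method of analogues [13] with direct filtering [14], where the estimated variable is available in the training data. Finite generation of ideals was applied to observability in [15], and is combined with the Łojasiewicz inequality for inverse problems in [16]. One of our lower bounds uses the mechanism of snap-back repellers [17]. Repeated excursions along unstable zero dynamics also appear in attack design [18].

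To our knowledge, no earlier work characterizes when real-time joint estimation with vanishing error is possible in this setting.

### B. Contribution and Structure

The contributions are as follows.

- **Data acquisition:** We give a necessary and sufficient collectability condition for any group of sensors (Theorem 1).
- **Learning-based estimation:** With stable zeros, the joint error is $O(\bar v)$ at all but an explicit number of steps, without excitation, gain or boundedness conditions (Theorem 2). With unstable zeros, it is within $O(\bar v)$ of the guarantee of the best observer that knows the nonlinearity, and it has a Hölder rate for analytic nonlinearities (Theorem 3).
- **Performance limits:** Lower bounds make these conditions exact for the squared exponential (SE) and Matérn kernels (Theorem 4 and Corollary 1).

Section II states the problem, and Section III presents the estimators and results. Section IV gives examples, and Section V concludes. All proofs are in the supplementary material after the references.

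## II. Preliminaries and Problem Formulation

### A. Notation and Graph Theory

The Euclidean norm and its induced norm are written $\|\cdot\|$. Asymptotic notation refers to $\bar v\to0$, and $c$ denotes a positive constant independent of $\bar v$ whose value may change.

The agents $\mathcal V=\{1,\dots,N\}$ communicate over a possibly directed graph. Fix an agent $i$ and a *group* $\mathcal S\subseteq\mathcal V$ of sensors whose measurements are forwarded to it. Those of sensor $j$ arrive after $D_j$ steps, and $D=\max_{j\in\mathcal S}D_j$. For a switching graph, $D_j$ is any bound on the delivery time. The choice $\mathcal S=\{i\}$, $D=0$ involves no exchange of measurements. Our results apply to each agent with its own group.

### B. Problem Formulation

As in [1], the system and the sensors are

$$x_0(k+1)=Ax_0(k)+bf(x_0(k)),\qquad y_j(k)=C_jx_0(k)+v_j(k),\tag{1}$$

where $x_0(k)\in\mathbb R^n$, the matrices $A$, $b\ne0$ and $C_j$ are known, and $f:\mathbb R^n\to\mathbb R$ is unknown. Stacking over $\mathcal S$ gives $y=Cx_0+v$. The noise is arbitrary subject to $\|v(k)\|\le\bar v$, with known $\bar v>0$.

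**Assumption 1.** The pair $(A,C)$ is observable.

The set of invariant zeros is then

$$\mathcal Z=\{z\in\mathbb C:\ (zI-A)w=b\text{ and }Cw=0\text{ for some }w\in\mathbb C^n\}.\tag{2}$$

We call the group *hyperbolic* if $|z|\neq1$ on $\mathcal Z$, and *minimum phase* if $|z|<1$ on $\mathcal Z$.

**Definition 1.** An *estimator* maps the measurements received up to time $k$ to estimates $x_i(k)$ and $\hat f_i(k)$. Its errors are

$$e^s(k)=\|x_i(k)-x_0(k)\|,\qquad e^f(k)=|\hat f_i(k)-f(x_0(k))|.$$

Its *ultimate error* is $\limsup_k\max\{e^s(k),e^f(k)\}$.

### C. Gaussian Process Regression

**Assumption 2.** The kernel $\kappa(x,x')=\kappa_0(x-x')$ is continuous with $\kappa_0(0)=\sigma_f^2>0$. The function $f$ lies in its reproducing kernel Hilbert space $\mathcal H_\kappa$, and $\|f\|_\kappa\le\Gamma$ for a known $\Gamma>0$.

Assumptions 1 and 2 hold throughout. Put $\omega(s)=\sup_{\|x\|\le s}(2\sigma_f^2-2\kappa_0(x))^{1/2}$. By the reproducing property, every $g\in\mathcal H_\kappa$ satisfies

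$$|g(x)|\le\sigma_f\|g\|_\kappa,\qquad |g(x)-g(x')|\le\|g\|_\kappa\,\omega(\|x-x'\|).\tag{3}$$

The kernel is *smooth* if $\omega(s)\le\ell s$ for some $\ell$. This holds for the SE kernel with arbitrary lengthscales and for Matérn kernels of order greater than one. For the SE kernel, all functions in $\mathcal H_\kappa$ are real analytic [19, Ch. 4]. For a Matérn kernel, $\mathcal H_\kappa$ is a Sobolev space and contains $C_c^\infty(\mathbb R^n)$. Both families satisfy the next assumption, which is used only for impossibility results.

**Assumption 3.** The function $\kappa_0$ is integrable and has positive integral.

For $M$ stored pairs with Gram matrix $K$, kernel vector $\mathbf k(x)$ and label vector $\boldsymbol\varphi$, the posterior with regularizer $\rho>0$ is

$$\mu(x)=\mathbf k(x)^T(K+\rho I)^{-1}\boldsymbol\varphi,\qquad \sigma^2(x)=\sigma_f^2-\mathbf k(x)^T(K+\rho I)^{-1}\mathbf k(x).$$

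Starting with no data, we store an arriving pair $(\xi,\varphi)$ exactly when

$$|\varphi-\mu(\xi)|>2\bar w.\tag{4}$$

For $\Omega\subseteq\mathbb R^n$, let $m(\rho)$ be the supremum of those $M$ for which some $M$ points of $\Omega$ give $\det(I+K/\rho)>2^M$. Set $m(\rho)=0$ if there are none.

**Lemma 1.** Suppose all arriving pairs satisfy $\xi\in\Omega$ and $|\varphi-f(\xi)|\le\bar w$, and let $m(\rho)\bar w^2\le\rho\Gamma^2$. Then, at all times,

$$M\le\bar M:=3\rho\Gamma^2/\bar w^2,\qquad\|\mu\|_\kappa\le2\Gamma.$$

The choice $\rho=\sigma_f^2$ is admissible for $\Omega=\mathbb R^n$. For the SE kernel and bounded $\Omega$, some admissible choice gives $\bar M=O(\ln^{n+1}(1/\bar w))$ as $\bar w\to0$.

*Proof:* Section S1. ∎

## III. Cooperative Learning with Partial Measurements

We first construct the training data, then define the estimators, and finally bound their errors.

### A. Data Collection Strategy

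Write $u(k)=f(x_0(k))$. Choose $L$ such that $A_L=A+LC$ is nilpotent, and run

$$\chi(k+1)=A\chi(k)+L(C\chi(k)-y(k)),\qquad\chi(0)=0.$$

Subtracting this from (1) and using $A_L^n=0$ gives, for $k\ge n$,

$$x_0(k)=\chi(k)+\sum_{l=1}^nA_L^{l-1}\big(bu(k-l)+Lv(k-l)\big).\tag{5}$$

Hence, with $\pi_j=CA_L^{n-1-j}b$, we have for $k\ge0$

$$\tilde y(k):=y(k+n)-C\chi(k+n)=\sum_{j=0}^{n-1}\pi_ju(k+j)+\tilde v(k),\tag{6}$$

where $\|\tilde v(k)\|\le c_v\bar v$ and $c_v=1+\sum_{l=0}^{n-1}\|CA_L^lL\|$.

**Lemma 2.** For a hyperbolic group, there are $\lambda\in(0,1)$ and real vectors $h_l$, $l\in\mathbb Z$, with $\|h_l\|\le c\lambda^{|l|}$ and

$$\sum_{j=0}^{n-1}h_{l-j}^T\pi_j=\begin{cases}1,&l=0,\\0,&l\ne0.\end{cases}$$

For a minimum phase group, there is also $l_0\ge0$ with $h_l=0$ for all $l>l_0$.

*Proof:* Section S2. ∎

Put $\bar s=\Gamma\sigma_f\sum_j\|\pi_j\|$. Let $H\ge0$ be the least integer with $\bar s\sum_{|l|>H}\|h_l\|\le\bar v$, so that $H=O(\ln(1/\bar v))$. Define

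$$\varphi(t)=\sum_{|l|\le H}h_l^T\tilde y(t+l),\qquad \xi(t)=\chi(t)+\sum_{l=1}^nA_L^{l-1}b\,\varphi(t-l),\tag{7}$$

for $t\ge H$ and $t\ge H+n$, respectively.

**Definition 2.** A group is *collectable* if, for all $\Gamma,\varepsilon>0$, there are $\bar v>0$ and a rule that reconstructs $(x_0(t),u(t))$ within $\varepsilon$ for all large $t$, for every admissible $f$, initial state and noise. The rule may use future measurements.

**Theorem 1.** For a hyperbolic group, every initial state and all $t\ge H+n$,

$$\max\{\|\xi(t)-x_0(t)\|,\ |\varphi(t)-u(t)|\}\le\epsilon:=c_0\bar v.\tag{8}$$

The constant $c_0$, given in Section S2, is determined by $(A,b,C)$ and the choices of $L$ and $h_l$. Under Assumption 3, a group is collectable if and only if it is hyperbolic.

*Proof:* Section S2. ∎

**Remark 1.** The condition of [1, Lemma 3] expresses one input sample as a fixed linear combination of noise-free outputs of a single sensor. Applying it to the solution $x_0(k)=z^kw$, $u(k)=z^k$, $y=0$ shows that $\mathcal Z\subseteq\{0\}$. Every sensor admitted there is therefore minimum phase on its own.

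### B. Observer-based Cooperative Learning

By (3) and (8), the pairs (7) satisfy the hypothesis of Lemma 1 with

$$\bar w=\epsilon+\Gamma\omega(\epsilon).$$

Fix an admissible $\rho$. Pair $t$ is available at time $t+d$, where $d=n+D+H$. For a minimum phase group we instead take any fixed $d\ge n+D+l_0$, which does not depend on $\bar v$.

**Algorithm 1** (agent $i$ at time $k\ge H+n+d$; earlier estimates are zero).

1. Compute pair $k-d$ from (7).
2. Store it if (4) holds, and call the resulting posterior mean $\mu_k$.
3. Compute $x_i(k)$ with one of the two observers below.
4. Output $x_i(k)$ and $\hat f_i(k)=\mu_k(x_i(k))$.

*Rollout observer.* Starting from $\xi(k-d)$, apply the map $x\mapsto Ax+b\mu_k(x)$ exactly $d$ times. The result is $x_i(k)$.

With unstable zeros, $d$ grows as $\bar v\to0$, and the rollout can amplify the data error too much. The second observer also uses the most recent measurements.

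*Window observer.* Fix $T\ge D$ and $\eta>0$. For $k\ge T$, the *record* $Y(k)$ stacks all $y_j(t)$ with $j\in\mathcal S$ and $k-T\le t\le k-D_j$. Partition the space of records into a grid of cubes of diameter $\eta$, each with an initially empty list. When $\xi(t)$ with $t\ge T$ is computed, append it to the list of the cube containing $Y(t)$, unless that list already has a point within $\eta$ of it. Let $x_i(k)$ be the center of the smallest ball enclosing the list of the cube containing $Y(k)$, or zero if this is undefined.

### C. Performance Analysis

The learned model is accurate along the trajectory for either observer.

**Lemma 3.** Let the group be hyperbolic. For all but at most

$$k_{\rm ex}=H+n+d+(d+1)\bar M$$

steps $k$, the following holds for all $t\in\{k-d,\dots,k\}$ and $x\in\mathbb R^n$:

$$|\mu_k(x)-f(x_0(t))|\le4\bar w+2\Gamma\omega(\|x-x_0(t)\|).\tag{9}$$

*Proof:* Section S3. ∎

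**Theorem 2.** Let the group be minimum phase, and use the rollout observer. Define

$$e_0=\epsilon,\qquad e_{j+1}=\|A\|e_j+\|b\|\big(4\bar w+2\Gamma\omega(e_j)\big).$$

For every initial state and admissible noise, at all but at most $k_{\rm ex}$ steps,

$$e^s(k)\le e_d,\qquad e^f(k)\le4\bar w+2\Gamma\omega(e_d).\tag{10}$$

Both bounds tend to zero with $\bar v$. For a smooth kernel both are $O(\bar v)$, and with $\Lambda=\|A\|+2\Gamma\ell\|b\|$,

$$e_d\le c_0\Big(\Lambda^d+4\|b\|(1+\Gamma\ell)\sum_{j=0}^{d-1}\Lambda^j\Big)\bar v.\tag{11}$$

The choice $\rho=\sigma_f^2$ gives $k_{\rm ex}=O(\bar v^{-2})$. For the SE kernel and trajectories in a given bounded set, a suitable $\rho$ makes both $\bar M$ and $k_{\rm ex}$ of order $O(\ln^{n+1}(1/\bar v))$.

*Proof:* Section S3. ∎

**Remark 2.** By Remark 1, Theorem 2 applies with $\mathcal S=\{i\}$ to every network covered by [1, Thm. 2]. In the notation of that theorem, $0<\zeta_0\le\|P\|\le\zeta_2$, and $\zeta_0>0$ forces $\alpha_1<1$. Its bound therefore satisfies $\bar e\ge\alpha_2\ge2L_\kappa\Gamma^2\sqrt N$ at every noise level, where $L_\kappa$ is the Lipschitz constant of the kernel. The bounds (10) have no such floor.

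**Remark 3.** One minimum phase sensor suffices in a connected network even if, as in [1], no measurements or training data are exchanged. That sensor increases $d$ by $N-1$, so it can compute the scalar $\hat f_i(k)$ at time $k-N+1$ and relay it to all agents by time $k$. Every other agent needs no GP and runs the observer of [1],

$$x_j(k+1)=Ax_j(k)+b\hat f_i(k)+L_j(C_jx_j(k)-y_j(k)).$$

Suppose $A+L_jC_j$ is Schur and $\|v_j\|\le\bar v_j$. By the linear error recursion, the ultimate state error is at most $(\|b\|\bar e^f+\|L_j\|\bar v_j)\sum_{l\ge0}\|(A+L_jC_j)^l\|$, where $\bar e^f$ is the second bound in (10).

For groups with unstable zeros, we compare with the best observer that knows $f$. For a compact set $\mathbb X$, define

$$R_T(\nu)=\inf_\Psi\ \sup\ \|\Psi(Y(T))-x_0(T)\|.$$

The infimum is over all maps $\Psi$, which may depend on $f$ and $\mathbb X$. The supremum is over solutions $x_0(0),\dots,x_0(T)\in\mathbb X$ of (1) with the true $f$, and over noise bounded by $\nu$.

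**Theorem 3.** Let the group be hyperbolic, let the trajectory stay in $\mathbb X$, and use the window observer.

(a) For all but finitely many $k$,

$$e^s(k)\le\bar e_T:=R_T(\bar v+\eta)+2c_0\bar v+\eta,\qquad e^f(k)\le4\bar w+2\Gamma\omega(\bar e_T).$$

(b) Let $\bar v<1$, $\eta=\bar v$ and $T=D+\lceil\ln(1/\bar v)\rceil$. If the kernel is smooth and $f$ is real analytic, both bounds are $O(\bar v^\alpha)$ for some $\alpha>0$. The constant and $\alpha$ may depend on $f$ and $\mathbb X$.

(c) For the SE kernel and the parameters in (b), both bounds tend to zero uniformly over $\|f\|_\kappa\le\Gamma$.

*Proof:* Section S4. ∎

Thus, up to an arbitrarily small tolerance $\eta$, not knowing $f$ costs at most $2c_0\bar v$ in state error. This cost is independent of $\Gamma$, the kernel and the delays. The next theorem gives the converse statements.

**Theorem 4.** Each of the following holds for every estimator.

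(a) Given $\Gamma$ and a ball $\mathbb X$ centered at the origin, for all small $\bar v$, some admissible $f$, trajectory in $\mathbb X$ and noise give $\limsup e^s(k)\ge c\bar v$.

(b) Suppose Assumption 3 holds and the group is not hyperbolic. There are $f\in\mathcal H_\kappa$ and a compact $\mathbb X$ such that some trajectory in $\mathbb X$ gives $\limsup e^s(k)\ge c$ with $v\equiv0$. This remains true if future measurements may be used.

(c) Suppose Assumption 3 holds, $(A,b)$ is stabilizable, and some zero has $|z|>1$. For each integer $q\ge1$, there are $f\in\mathcal H_\kappa$ and a compact $\mathbb X$ such that, for every $\bar v\in(0,1]$, some trajectory in $\mathbb X$ and admissible noise give

$$\limsup e^s(k)\ge c\,\bar v^{1/q}.$$

If $C_c^\infty(\mathbb R^n)\subset\mathcal H_\kappa$, the right side can be replaced by $c$.

The constants do not depend on the estimator. In (b) and (c), neither do $f$ and $\mathbb X$, so the estimator may know them.

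*Proof:* Section S5. ∎

For given $\Gamma$ and a closed ball $\mathbb X$ centered at the origin, let $e^*(\bar v)$ be the minimax ultimate error. That is, take the infimum over estimators of the supremum over admissible $f$, trajectories in $\mathbb X$ and noise.

**Corollary 1.** Let $(A,b)$ be stabilizable.

1. For any smooth kernel satisfying Assumption 3, $e^*(\bar v)=\Theta(\bar v)$ for all $\Gamma,\mathbb X$ if and only if the group is minimum phase.
2. For the SE kernel, $e^*(\bar v)\to0$ for all $\Gamma,\mathbb X$ if and only if the group is hyperbolic.
3. For a Matérn kernel, $e^*(\bar v)\to0$ for all $\Gamma,\mathbb X$ if and only if the group is minimum phase.

*Proof:* Sufficiency follows from Theorems 2, 3(c) and 4(a). Necessity follows from Theorem 4(b) and (c), with $q=2$ in item 1. ∎

## IV. Examples

### A. A Single Sensor

Take the matrices simulated in [1], $A=\begin{bmatrix}1&1\\0&0\end{bmatrix}$ and $b=[0,1]^T$, and let $C=[1-z_0,\ 1]$ with real $z_0\notin\{0,1\}$. The system is controllable and observable, and $\mathcal Z=\{z_0\}$. By Remark 1, none of these sensors meets the condition of [1].

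For the SE kernel, the minimax error is $\Theta(\bar v)$ if $|z_0|<1$. If $|z_0|>1$, the error on bounded trajectories has a Hölder rate, but no single exponent works for all $f$. If $z_0=-1$, no estimator can guarantee vanishing error.

### B. Joint Collectability

Let $n=3$, $Ax=[x_2,x_3,0]^T$, $b=[0,0,1]^T$, $C_1=[1,0,1]$ and $C_2=[1,1,0]$. Both sensors are observable. The first has zeros $\pm\mathrm i$ and the second has the zero $-1$, so neither is collectable with the SE kernel. Together they have no zeros, and without noise

$$2f(x_0(t))=y_1(t+3)+y_2(t+3)-y_2(t+4).$$

Cooperation therefore replaces a constant worst-case error by $\Theta(\bar v)$.

## V. Conclusion and Discussion

The invariant zeros of a sensor group decide whether data can be collected and how accurately the state and the nonlinearity can be estimated together. Stable zeros give an error proportional to the noise. Zeros on the unit circle produce an error floor. Unstable zeros produce a floor for Matérn kernels but not for the SE kernel.

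Three limitations remain. First, Theorem 2 bounds the number of exceptional steps and not their times, since the trajectory may enter new regions arbitrarily late. Second, the window observer may need memory exponential in $T$, and the exponent in Theorem 3(b) is not explicit. Third, $f$ is scalar and $(A,b)$ is known, as in the analysis of [1].

## Supplementary Material

### S1. Proof of Lemma 1

Let $r_\iota$ and $\sigma_\iota^2$ be the residual and the posterior variance at the $\iota$-th stored pair, just before it is stored. The mean $\mu$ minimizes

$$V(g)=\|g\|_\kappa^2+\rho^{-1}\sum_{\iota=1}^M\big(g(\xi^{(\iota)})-\varphi^{(\iota)}\big)^2,$$

with minimum $\boldsymbol\varphi^T(K+\rho I)^{-1}\boldsymbol\varphi$. Successive Schur complements give (see [11], [12])

$$V(\mu)=\sum_\iota\frac{r_\iota^2}{\rho+\sigma_\iota^2},\qquad\det(I+K/\rho)=\prod_\iota(1+\sigma_\iota^2/\rho).$$

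Let $M_1$ count the indices with $\sigma_\iota^2>\rho$. Removing data does not decrease posterior variances. The determinant formula applied to these $M_1$ points alone therefore gives $M_1\le m(\rho)$.

By (4), each other index contributes at least $2\bar w^2/\rho$ to $V(\mu)$. Hence

$$2(M-M_1)\bar w^2/\rho\le V(\mu)\le V(f)\le\Gamma^2+M\bar w^2/\rho.$$

It follows that $M\le2m(\rho)+\rho\Gamma^2/\bar w^2\le\bar M$ and $\|\mu\|_\kappa^2\le V(f)\le4\Gamma^2$. Hadamard's inequality gives $m(\sigma_f^2)=0$.

For the SE kernel, rescale the coordinates so that

$$\kappa(x,x')=\sigma_f^2e^{-(\|x\|^2+\|x'\|^2)/2}\sum_{j\ge0}(x^Tx')^j/j!.$$

Splitting the sum into $j<J$ and $j\ge J$ gives $K=K'+K''$ with both terms positive semidefinite and $\operatorname{rank}K'\le J^n$. The diagonal entries of $K''$ are at most $\sigma_f^2\sup_\Omega\|x\|^{2J}/J!$. This is at most $\rho/2$ for some $J=O(\ln(1/\rho))$. By subadditivity of $\ln\det(I+\cdot)$ on positive semidefinite matrices,

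$$\ln\det(I+K/\rho)\le J^n\ln(1+M\sigma_f^2/\rho)+M/2.$$

Since $\ln2>1/2$, we obtain $m(\rho)=O(\ln^{n+1}(1/\rho))$ as $\rho\to0$. The function $m$ is nonincreasing, so $\rho=\bar w^2\max\{1,m(\bar w^2)/\Gamma^2\}$ is admissible. It gives $\bar M=3\max\{\Gamma^2,m(\bar w^2)\}$. ∎

### S2. Proofs of Lemma 2 and Theorem 1

For $z\ne0$, the polynomial vector $\pi(z)=\sum_j\pi_jz^j$ equals $z^nC(zI-A_L)^{-1}b$. If it vanishes, then $w=(zI-A_L)^{-1}b$ satisfies (2). Thus all nonzero common roots of the entries of $\pi$ lie in $\mathcal Z$.

For a hyperbolic group, it follows that $\pi\not\equiv0$ and that the greatest common divisor $g_\pi$ of its entries has no root on the unit circle. Bézout's identity gives a real polynomial vector $\tilde h$ with $\tilde h^T\pi=g_\pi$. Let $\sum_lh_lz^l$ be the Laurent series of $\tilde h/g_\pi$ on an annulus containing the circle. Its coefficients are real and decay exponentially. Comparing coefficients in $(\tilde h/g_\pi)^T\pi=1$ gives the identity of Lemma 2.

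For a minimum phase group, the annulus extends to infinity, where a rational function has at most a pole. Only finitely many positive powers then occur. This proves Lemma 2.

For Theorem 1, extend $u$ by zero to negative times, and put $s(k)=\sum_j\pi_ju(k+j)$. By (3), $\|s(k)\|\le\bar s$, whether or not the trajectory is bounded. Lemma 2 and absolute convergence give $u(t)=\sum_lh_l^Ts(t+l)$. By (6), for $t\ge H$,

$$\varphi(t)-u(t)=\sum_{|l|\le H}h_l^T\tilde v(t+l)-\sum_{|l|>H}h_l^Ts(t+l).$$

Its modulus is at most $c_\varphi\bar v$, where $c_\varphi=1+c_v\sum_l\|h_l\|$. Subtracting (5) from (7) now proves (8) with

$$c_0=\max\Big\{c_\varphi,\ \sum_{l=0}^{n-1}\big(c_\varphi\|A_L^lb\|+\|A_L^lL\|\big)\Big\}.$$

Hyperbolic groups are therefore collectable. The converse is Theorem 4(b), whose proof does not use Theorem 1. ∎

### S3. Proofs of Lemma 3 and Theorem 2

Call $k\ge H+n+d$ *regular* if none of the pairs $k-d,\dots,k$ is stored when it is processed. Each stored pair excludes at most $d+1$ values of $k$. By Lemma 1, at most $k_{\rm ex}$ steps are not regular.

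If $k$ is regular, the model does not change at times $k,\dots,k+d$. Each pair $t\in\{k-d,\dots,k\}$ is therefore tested against $\mu_k$, and $|\varphi(t)-\mu_k(\xi(t))|\le2\bar w$. Using (3), (8) and $\|\mu_k\|_\kappa\le2\Gamma$,

$$|\mu_k(x_0(t))-u(t)|\le2\Gamma\omega(\epsilon)+2\bar w+\epsilon\le4\bar w.$$

Another application of (3) gives (9), which proves Lemma 3.

For regular $k$, the rollout starts within $e_0$ of $x_0(k-d)$. By (9) and induction, its $j$-th iterate is within $e_j$ of $x_0(k-d+j)$. The case $j=d$ and (9) with $t=k$ give (10).

Since $d$ is fixed and $\omega(s)\to0$ as $s\to0$, both bounds vanish with $\bar v$. For a smooth kernel, $\bar w\le(1+\Gamma\ell)\epsilon$ and $e_{j+1}\le\Lambda e_j+4\|b\|\bar w$, which gives (11). The counts follow from Lemma 1, $\bar w\ge\bar v$ and $H=O(\ln(1/\bar v))$. In the bounded case, take $\Omega$ to be the unit neighborhood of the given set, which contains all $\xi(t)$ once $\epsilon\le1$. ∎

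### S4. Proof of Theorem 3

**(a)** The records are bounded, so they meet finitely many cubes. Each list is an $\eta$-separated subset of a fixed bounded set. Hence only finitely many points are ever appended.

Let $k\ge T$ be later than the last such event, and let $\mathbb L$ be the list of the cube containing $Y(k)$. Since $\xi(k)$ is not appended at time $k+d$, some point of $\mathbb L$ is within $\eta$ of $\xi(k)$. That point is within $\eta+\epsilon$ of $x_0(k)$.

For each $\xi(t)\in\mathbb L$ we have $\|Y(k)-Y(t)\|\le\eta$. Thus $Y(k)$ is a possible record of the segment $x_0(t-T),\dots,x_0(t)$ at noise level $\bar v+\eta$. If a map $\Psi$ has worst-case error $R'$ at that level, all of $\mathbb L$ lies within $R'+\epsilon$ of $\Psi(Y(k))$.

The smallest ball enclosing $\mathbb L$ therefore has radius at most $R_T(\bar v+\eta)+\epsilon$. The triangle inequality gives the state bound, and Lemma 3 gives the prediction bound.

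**(b)** We use two published facts.

- The ring of germs of real analytic functions along a compact cube is Noetherian [20].
- Let $\phi\ge0$ be real analytic on an open set, with nonempty zero set $Z$. On each compact subset, $\operatorname{dist}(\cdot,Z)\le c\,\phi^{\theta/2}$ for some $c,\theta>0$. This is the Łojasiewicz inequality [21, §6].

The map $G(x)=Ax+bf(x)$ is real analytic and has Lipschitz constant at most $\Lambda_1=2+\|A\|+\Gamma\ell\|b\|$. Take a closed cube $\mathbb K\subset\mathbb R^{2n}$ whose interior contains $\mathbb X\times\mathbb X$, and put

$$W=\{(a,a')\in\mathbb K:\ CG^j(a)=CG^j(a')\text{ for all }j\ge0\}.$$

The two trajectories starting from a pair in $W$ have identical noise-free outputs. For $t\ge n$, apply Theorem 1 to both with the nominal noise level $c\lambda^t$. By Lemma 2, the constant can be chosen independently of $t$ so that $H\le t-n$. Both trajectories produce the same $\xi(t)$, so

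$$\|G^t(a)-G^t(a')\|\le c\lambda^t\qquad\text{for }(a,a')\in W,\ t\ge n.\tag{12}$$

These trajectories may leave $\mathbb X$, which Theorem 1 allows.

By the first fact, the ideal generated by the entries of all the functions $CG^j(a)-CG^j(a')$ is generated by those with $j\le J$, for some $J$. Hence the zero set in $\mathbb K$ of

$$\phi(a,a')=\sum_{j=0}^J\|CG^j(a)-CG^j(a')\|^2$$

is $W$, which contains the pairs with $a=a'$. The second fact, applied on the interior of $\mathbb K$, gives $\operatorname{dist}(\cdot,W)\le c\phi^{\theta/2}$ on $\mathbb X\times\mathbb X$.

Let $x,x'$ be solutions in $\mathbb X$ on $\{0,\dots,T\}$ with $\|C(x(t)-x'(t))\|\le2\nu$ for $t\le T-D$. Take any integer $s$ with $\max\{n,J+D\}\le s\le T$. Then $(x(T-s),x'(T-s))$ lies within $c\nu^\theta$ of a pair in $W$. Propagating both pairs for $s$ steps and using (12),

$$\|x(T)-x'(T)\|\le c\,(\Lambda_1^s\nu^\theta+\lambda^s),\tag{13}$$

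with $c$ independent of $s$, $T$ and $\nu$.

Consider a map $\Psi$ that returns the endpoint of any solution in $\mathbb X$ consistent with the record. It shows that the right side of (13) bounds $R_T(\nu)$. Now take

$$\nu=2\bar v,\qquad s=\lfloor\beta\ln(1/\bar v)\rfloor,\qquad\beta=\min\{1,\theta/(2\ln\Lambda_1)\}.$$

This $s$ is permitted for small $\bar v$. Part (a) then gives the claim with $\alpha=\min\{1,\theta/2,\beta\ln(1/\lambda)\}$.

**(c)** Suppose $R_T(2\bar v)$ does not tend to zero uniformly. Then there are $\delta>0$, noise levels $\bar v_j\to0$, functions with $\|f_j\|_\kappa\le\Gamma$, and pairs of solutions for $f_j$ in $\mathbb X$ of lengths $T_j\to\infty$ with two properties. Their noise-free outputs differ by at most $4\bar v_j$ up to time $T_j-D$, and their endpoints are at least $\delta$ apart.

Shift the final time to zero. Along a subsequence, $f_j$ converges weakly in $\mathcal H_\kappa$ to some $f_\infty$ of norm at most $\Gamma$. The convergence is pointwise, and by (3) it is uniform on $\mathbb X$. A diagonal argument gives two solutions for $f_\infty$ in $\mathbb X$, defined for all $t\le0$. They have equal outputs for $t\le-D$ and are at least $\delta$ apart at $t=0$.

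Since $f_\infty$ is real analytic, (13) applies with $\nu=0$ and arbitrarily large $s$. This is a contradiction. ∎

### S5. Proof of Theorem 4

**(a)** Choose a real pair $(w,a)\ne0$ with $(I-A)w=ba$. Since $b\ne0$, we have $w\neq0$. The function $f_s=sa\,\kappa(\cdot,sw)/\sigma_f^2$ has norm $|sa|/\sigma_f$ and makes $sw$ an equilibrium.

For $s=\pm\bar v/(1+\|Cw\|)$ and small $\bar v$, both functions are admissible and both equilibria lie in $\mathbb X$. The noise $v=-sCw$ gives $y\equiv0$ in both cases. In one of them, the state error is at least $|s|\|w\|$ infinitely often.

**Preparation for (b) and (c).** Under Assumption 3, $\kappa_0$ has a continuous spectral density $\hat\kappa\ge0$ with $\hat\kappa(0)>0$. The space $\mathcal H_\kappa$ consists of the real functions whose Fourier transform is $\hat\kappa^{1/2}$ times an $L^2$ function.

Fix a real radial Schwartz function $\psi$ with $\psi(0)=1$ and compactly supported Fourier transform. Multiplication by a polynomial does not enlarge this support. For any invertible $S$ and all small $\tau>0$, it follows that

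$$Q(x)\psi(\tau Sx)\in\mathcal H_\kappa\quad\text{for every real polynomial }Q.\tag{14}$$

Let $z$ and $w$ satisfy (2), with $w$ real if $z$ is real. If $z$ is not real, then $\operatorname{Re}w$ and $\operatorname{Im}w$ are independent. Indeed, otherwise $w=\zeta w_0$ with $w_0$ real and $\zeta\in\mathbb C$. The imaginary part of $(zI-A)w_0=b/\zeta$ would make $b$ parallel to $w_0$, and $w_0$ would be an eigenvector of $A$ in $\ker C$, contrary to Assumption 1.

In either case there is a real row $F$ with $Fw=1$. Then $A_F=A+bF$ satisfies $A_Fw=zw$. The subspace $E=\operatorname{span}\{\operatorname{Re}w,\operatorname{Im}w\}$ is $A_F$-invariant and lies in $\ker C$.

**(b)** Let $|z|=1$ and $x(k)=\operatorname{Re}(z^kw)$. Choose an invertible $S$ that maps $\operatorname{Re}w,\operatorname{Im}w$ (only $w$, if $z$ is real) to orthonormal vectors. Then $\|Sx(k)\|=1$ for all $k$. For small $\tau$, (14) shows that

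$$f(x)=Fx\,\frac{\psi(\tau Sx)}{\psi(\tau Sx(0))}$$

belongs to $\mathcal H_\kappa$. It equals $Fx$ wherever $\|Sx\|=1$. Both $x(k)$ and $-x(k)$ therefore solve (1) with zero output. On one of them, any rule has state error at least $1/\|S\|$ infinitely often.

**(c)** We construct a system that can leave the origin along $E$ at freely chosen times and then return.

*Step 1: one excursion.* Let $|z|>1$. The pair induced by $(A_F,b)$ on $\mathbb R^n/E$ is stabilizable. After adding to $F$ a row that vanishes on $E$, we may assume that the induced matrix is Schur. Let $\Pi$ be the spectral projection of $A_F$ onto its unstable subspace $E$. Stabilizability gives $\Pi b\ne0$. Define

$$p(k)=\begin{cases}A_F^{k-1}(I-\Pi)b,&k\ge1,\\-(A_F|_E)^{k-1}\Pi b,&k\le0.\end{cases}$$

Then $P:=\sum_k\|p(k)\|<\infty$, and $Cp(k)=0$ for $k\le0$. For every bounded $a:\mathbb Z\to\mathbb R$, the convolution $x=p*a$ solves $x(k+1)=A_Fx(k)+ba(k)$.

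The nonzero point $p(0)\in E$ differs from $p(k)\in\ker\Pi$ for $k\ge1$. It differs from $p(k)$ for $k<0$ because $|z|>1$. It therefore has a positive distance $3r$ from the compact set $\mathcal O=\{0\}\cup\{p(k):k\ne0\}$. Let $U_1$ and $U_0$ be the closed $r$-neighborhoods of $p(0)$ and $\mathcal O$. Put

$$\mathbb X=U_0\cup U_1,\qquad\gamma=\min\{1,r\}/(2P).$$

*Step 2: the nonlinearity.* Take a $C^\infty$ function $g_0$ equal to $1$ near $U_1$ and to $0$ near $U_0$. We claim that for some $f\in\mathcal H_\kappa$, the function $g(x)=f(x)-Fx$ satisfies

$$|g-g_0|\le\gamma\text{ and }\|\nabla g\|\le\gamma\text{ on }\mathbb X,\qquad|g(x)|\le c\|x\|^q\text{ for }\|x\|\le r.\tag{15}$$

Choose $\tau$ such that (14) holds with $S=I$ and $\psi(\tau x)>0$ on a closed cube containing $\mathbb X$. Approximate $(Fx+g_0(x))/\psi(\tau x)$ by a polynomial in the $C^q$ norm on that cube. Subtract from this polynomial the Taylor polynomial of degree $q-1$ of the approximation error at the origin, and call the result $Q$. The correction tends to zero with the error. For a sufficiently good approximation, $f(x)=Q(x)\psi(\tau x)$ therefore satisfies (15).

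If $C_c^\infty\subset\mathcal H_\kappa$, we may instead take $f=Fx+g_0$ near $\mathbb X$, using a cutoff. Then $g=0$ for $\|x\|\le r$.

*Step 3: arbitrary sequences of excursions.* Choose $T_0$ with $\sum_{|l|\ge T_0/2}\|p(l)\|\le r/2$. Let $\Sigma$ be the set of binary sequences on $\mathbb Z$ whose ones are at least $T_0$ apart. It is compact in the product topology.

For $a^0\in\Sigma$, the point $(p*a^0)(k)$ is within $r/2$ of $p(0)$ if $a^0(k)=1$, and within $r/2$ of a point of $\mathcal O$ otherwise. If $\|a-a^0\|_\infty\le\gamma$, then $(p*a)(k)$ lies in the ball of radius $r$ about the same point. By (15), the map

$$(\mathcal Ta)(k)=g((p*a)(k))$$

sends the set $\{\|a-a^0\|_\infty\le\gamma\}$ into itself and is a contraction there with constant $\gamma P\le1/2$. Its fixed point $a$ gives a solution $x[a^0]=p*a$ of (1) in $\mathbb X$. Since $g(0)=0$, we have $x[0]=0$.

The iterates $\mathcal T^ja^0$ converge to the fixed point uniformly in $a^0$. Each iterate commutes with time shifts and, since $p$ is summable, is continuous in the product topology. The map $a^0\mapsto x[a^0]$ inherits both properties. By compactness of $\Sigma$, for each $\delta>0$ there is an integer $T_1\ge T_0$ such that

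$$a^0=a^1\text{ on }[k-T_1,k+T_1]\ \Longrightarrow\ \|x[a^0](k)-x[a^1](k)\|\le\delta.\tag{16}$$

Let $\tilde p=p*\tilde a$ be the solution belonging to a single one at time zero. By (16), $\|\tilde p(l)\|\le\delta$ for $|l|>T_1$. In particular, $\tilde p(l)\to0$ as $l\to-\infty$. Also $\|\tilde p(0)\|\ge2r$.

*Step 4: hiding the start of an excursion.* Choose $\varsigma\in(0,r]$ with

$$\|C\|P\max_{\|x\|\le\varsigma}|g(x)|\le\bar v/2.$$

By (15), we can take $\varsigma\ge c\bar v^{1/q}$. In the cutoff case we can take $\varsigma=r$.

Let $l_*\le0$ be the first index with $\|\tilde p(l_*)\|>\varsigma$. Since $Cp$ vanishes at nonpositive times and $\tilde a(j)=g(\tilde p(j))$,

$$\|C\tilde p(l)\|=\Big\|\sum_{j<l}Cp(l-j)g(\tilde p(j))\Big\|\le\bar v/2\qquad\text{for }l\le l_*.\tag{17}$$

Apply (16) with $\delta=\min\{\varsigma/4,\ \bar v/(2\|C\|)\}$. Then $l_*\ge-T_1$. Place bits $\beta_j$ at the times $k_j=j(2T_1+1)$, with $\beta_j=0$ for $j\le0$, and place zeros elsewhere. Let $x_0$ be the resulting solution. By (16),

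$$\|x_0(k_j+l)-\beta_j\tilde p(l)\|\le\delta\qquad\text{for }|l|\le T_1.\tag{18}$$

Define the measurements by

$$y(k_j+l)=\begin{cases}0,&-T_1\le l\le l_*,\\ \beta_jC\tilde p(l),&l_*<l\le T_1.\end{cases}$$

By (17) and (18), $\|y-Cx_0\|\le\bar v$ for every choice of the bits.

The estimate $x_i(k_j+l_*)$ depends only on $\beta_1,\dots,\beta_{j-1}$. Since $\|\tilde p(l_*)\|>\varsigma$, we can choose the bits recursively so that

$$\|x_i(k_j+l_*)-\beta_j\tilde p(l_*)\|\ge\varsigma/2.$$

Together with (18), this gives $e^s(k_j+l_*)\ge\varsigma/4$ for every $j\ge1$. ∎
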